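# Efficient Training Divides the Dimension by the Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks learn compositions of $\beta$-smooth functions of $t$ variables at a rate that does not involve the input dimension $d$, provided that the training problem is solved almost globally. Architectures without bad local minima are meant to remove this proviso. We study how much of the guarantee survives when training must be efficient. Write rates as $n^{-2\beta/(2\beta+D)}$, so that global minimizers have $D=t$ and kernel methods have $D=d$. For compositions of any fixed depth, we give a polynomial-time estimator with
$$D=t+\frac{d-t}{\beta}.$$
We prove unconditionally that *this rate is optimal, up to logarithms, among algorithms that make polynomially many statistical queries*. Under Goldreich's conjecture on expander-based generators, no polynomial-time algorithm attains $D<d/\beta$, a threshold within $t$ of our upper bound. For Lipschitz compositions, the existence of any local pseudorandom generator of polynomial stretch implies that the exact answer is $D=d$: *no efficiently trained architecture improves on the exponent of local averaging*.

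## 1 Introduction

A deep neural network (DNN) $f_\theta$ is trained by approximately solving
$$\min_\theta\ L(\theta):=\frac1n\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2 .$$
Its test error is usually bounded by three terms (Schmidt-Hieber, 2020):
$$\text{test error}\ \lesssim\ \Delta_n+\text{approximation error}+\frac{\log(\text{covering number})}{n}.\tag{1}$$
Here $\Delta_n$ is the expected gap between the loss that training reaches and the global minimum. If the target is a composition of functions of few variables, the last two terms decay at a rate independent of the input dimension. This is a leading explanation of how depth overcomes the curse of dimensionality.

The explanation needs $\Delta_n$ to be small. Xie et al. (2020) designed Maximum-and-Concatenation Networks (MCN) to control all three terms in one model, and argued that local minima and generalization should be studied together. Three obstacles remain in this program.

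- Theorems that exclude bad local minima do not bound the time needed to reach a good one.
- Rates proved for efficient training are kernel rates, or require additional structure such as additivity. To our knowledge, no efficient method was known to beat the $d$-dimensional rate on general compositions.
- The usual hardness results for learning networks let the dimension grow. They do not identify the attainable rate for a fixed smoothness class as $n\to\infty$.

We give upper and lower bounds on this rate. The lower bounds do not depend on the architecture. Our contributions are as follows.

- We show that a composition of any fixed depth lies locally near one of polynomially many small linear spaces (Theorem 1). This gives an efficient estimator with effective dimension $D_*=t+(d-t)/\beta$ (Theorem 2). For $\beta>1$ and $t<d$, it beats every kernel method by a power of $n$.
- We prove that $D_*$ is exactly optimal for statistical query algorithms (Theorem 3).
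- Under established cryptographic conjectures, we prove lower bounds for all efficient algorithms (Theorem 4). They match $D_*$ for $\beta=1$, and come within $t$ of it for every $\beta$. Consequently, no architecture lets efficient training make all three terms of (1) decay at a dimension-free rate (Corollaries 4.1 and 4.2).

## 2 Model and Setting

### 2.1 Compositional Targets

Fix integers $d\ge2$ and $1\le t\le d$, and a real number $\beta\ge1$. Put $b=\lceil\beta\rceil-1$. The norm $\|g\|_{C^\beta}$ is the largest of the sup norms of the derivatives of order at most $b$ and the $(\beta-b)$-Hölder seminorms of those of order $b$.

As in MCN, units may read earlier layers through skip connections. For $x\in[0,1)^d$, let $w_i=x_i$ for $i\le d$, and
$$w_v=g_v\big(A_v[w_1;\dots;w_{v-1}]\big),\qquad v=d+1,\dots,d+q,\tag{2}$$
where $A_v\in\mathbb R^{t\times(v-1)}$ and $g_v:\mathbb R^t\to\mathbb R$. The class $\mathcal C_q$ consists of the linear combinations of these units in which all coefficients, all entries of the $A_v$, and all norms $\|g_v\|_{C^\beta}$ are at most $q$ in absolute value. The classes increase with $q$. Their union contains the usual hierarchical composition models with parameters $(\beta,t)$.

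### 2.2 Setting

We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$. The inputs are uniform on $[0,1)^d$, the noise is standard Gaussian, and all are independent. For a fresh input $x_0$, the risk is
$$R_n(\hat f,\mathcal C_q)=\sup_{f\in\mathcal C_q}\mathbb E\big(\hat f(x_0)-f(x_0)\big)^2 .$$
We write
$$\phi_n(D)=n^{-2\beta/(2\beta+D)},\qquad D_*=t+\frac{d-t}{\beta}.$$
Constants may depend on $d,t,\beta,q$, and $\tilde O$ also hides powers of a logarithm. Least squares over sparse deep ReLU networks has risk $\tilde O(\phi_n(t))$, and no estimator has risk $o(\phi_n(t))$ (Schmidt-Hieber, 2020).

We use two models of computation.

An estimator is **efficient** if $\hat f(x_0)$ is computed by a randomized Boolean circuit of size $n^{O(1)}$ from $n^{O(1)}$ binary digits of each number in the sample and in $x_0$. This covers polynomial-time training with any architecture, initialization and regularizer.

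A **statistical query (SQ) estimator** makes $n^{O(1)}$ adaptive queries $F:[0,1)^d\times\mathbb R\to[-1,1]$. For each, an oracle returns $\mathbb EF(x,y)$ with error at most
$$\sqrt{\operatorname{Var}F(x,y)/n}+1/n .\tag{3}$$
The risk is taken in the worst case over such oracles. The tolerance (3) is the accuracy of an average over $n$ samples (Kearns, 1998; Feldman et al., 2017). Coordinates of gradients and Hessians are such averages, so this is the standard model for gradient-based training that tolerates errors of sampling size.

## 3 Main Results

Complete proofs are in Appendix A.

### 3.1 Approximation Ability

The class $\mathcal C_q$ is small, but a fine net of it has exponentially many elements. The first theorem replaces it by a larger model that can be searched one cube at a time.

**Theorem 1 (Local Linearization).** *Let $M\ge2$, and partition $[0,1)^d$ into cubes of side $1/M$. For each cube $Q$ there is an explicit list of $M^{O(1)}$ linear spaces, each spanned by $\tilde O(M^{t(\beta-1)})$ piecewise polynomials, such that every $f\in\mathcal C_q$ is uniformly within $\tilde O(M^{-\beta^2})$ of one of these spaces on $Q$.*

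*Proof Sketch.* On $Q$, the input of every unit is within $O(M^{-\beta})$ of a polynomial with boundedly many coefficients. We enumerate these polynomials. Expanding the units around them produces products of functions of $t$ variables. The sizes of the factors decay fast enough for a hyperbolic cross to capture all relevant products.

A Taylor polynomial has error $M^{-\beta}$ on the same cube. The improvement to $M^{-\beta^2}$ is what divides the dimension by $\beta$.

### 3.2 Generalization Bound

**Theorem 2 (Efficient Estimation).** *For every $q$, there are an efficient estimator and an SQ estimator with*
$$R_n(\hat f,\mathcal C_q)=\tilde O\big(\phi_n(D_*)\big).$$
*The efficient estimator is a deterministic polynomial-time algorithm. Its bound holds for every input distribution on $[0,1)^d$.*

The algorithm solves polynomially many linear least squares problems in each cube and keeps the best fit. It needs no monotonicity or nondegeneracy of the $g_v$.

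### 3.3 Optimality

**Theorem 3 (Exact Rate for Statistical Queries).** *There are $q_0$ and $C$, depending only on $d,t,\beta$, such that every SQ estimator satisfies*
$$R_n(\hat f,\mathcal C_{q_0})\ge\phi_n(D_*)/(\log n)^C$$
*for all large $n$.*

An algorithm that sees individual samples can be stronger than an SQ algorithm. A lower bound for all efficient estimators needs a hardness assumption, because $\mathrm P=\mathrm{NP}$ would make least squares over a discretization of $\mathcal C_q$ efficient.

Call a sequence of maps on $\{0,1\}^N$ *pseudorandom* if polynomial-size circuits distinguish the image of a uniform seed from a uniform string with advantage only $N^{-\omega(1)}$.

**Condition 1 (Local Generators).** For some $\kappa>1$ and some $k$, there is a pseudorandom map $\{0,1\}^N\to\{0,1\}^{\lceil N^\kappa\rceil}$ in which each output bit depends on at most $k$ seed bits.

This assumption is standard in cryptography (Ishai et al., 2008; Jain et al., 2021). The next one is stronger. It is the pseudorandomness form of the conjecture of Goldreich (2000), of the kind studied by Applebaum and Raykov (2016).

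Consider hypergraphs whose edges are ordered $k$-tuples of distinct vertices. Such a hypergraph is *$(r,\lambda)$-expanding* if every set $S$ of at most $r$ edges covers at least $\lambda k|S|$ vertices.

**Condition 2 (Expander-Based Generators).** For every $\kappa>1$ and $\gamma\in(0,1)$, there are $\lambda<1$ and infinitely many $k$ admitting a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. For every sequence of $(N^\gamma,\lambda)$-expanding hypergraphs with $N$ vertices and at most $N^\kappa$ edges $e$, the map $u\mapsto(P(u|_e))_e$ is pseudorandom.

**Theorem 4 (Limits of Efficient Training).** *In each case below there is a $q$ such that every estimator of the stated kind has $R_n(\hat f,\mathcal C_q)\gtrsim\phi_n(D)$ for all large $n$.*

*(a) Condition 1 holds, $0<D<d/\beta^2$, and the estimator is efficient.*

*(b) Condition 2 holds, $0<D<d/\beta$, and the estimator is efficient.*

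*(c) $0<D<d/\beta$, and $\hat f(x_0)$ is a polynomial in the labels of degree at most $n^{\gamma'}$, where $\gamma'=\gamma'(d,\beta,D)>0$. Its coefficients may depend arbitrarily on $x_0,\dots,x_n$.*

Part (c) is unconditional. In all three parts, the hard targets use only univariate units.

*Proof Sketch.* The classical $d$-dimensional lower bound places a bump with an independent random sign in each cube of a grid. We build such bumps, with pseudorandom signs, from boundedly many smooth units. Their height is $M^{-\beta^2}$ in (b) and (c), and close to $M^{-\beta^3}$ in (a). The noise erases most signs from the sample, and the estimator cannot infer them from the others.

**Remark 1.** For $\beta=1$, Theorems 2 and 4(a) match. Under Condition 1, the best exponent that efficient estimators attain for all $q$ is exactly $2/(2+d)$, the exponent for arbitrary Lipschitz functions. Global minimizers attain $2/(2+t)$.

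### 3.4 Bad Local Minima

In this subsection, let $D>t$ and $q$ be as in Theorem 4(a) or 4(b), and assume the corresponding condition.

**Corollary 4.1 (Optimization Gap).** *Suppose that an architecture satisfies (1) on $\mathcal C_q$, with the last two terms of order $\tilde O(\phi_n(t))$. Then every efficient training method for it has $\sup_{f\in\mathcal C_q}\Delta_n\gtrsim\phi_n(D)$.*

Thus $\Delta_n$ exceeds the other terms of (1) by a power of $n$.

Call a training problem *smooth* if it assigns to each digitized sample an objective $L\ge0$, possibly regularized, with two properties. First, the number of parameters, $L(0)$, and the Lipschitz constants of $\nabla L$ and $\nabla^2L$ are $n^{O(1)}$. Second, $f_\theta(x)$, $\nabla L$ and $\nabla^2L$ can be evaluated in polynomial time to any inverse polynomial accuracy. An *$\epsilon$-local minimum* is a point with $\|\nabla L\|\le\epsilon$ and $\nabla^2L\succeq-\epsilon I$.

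**Corollary 4.2 (Every Smooth Architecture).** *For every smooth training problem and every $C>0$, one can select for each sample an $n^{-C}$-local minimum $\hat\theta$ such that $R_n(f_{\hat\theta},\mathcal C_q)\gtrsim\phi_n(D)$.*

### 3.5 Discussions

The table lists the best effective dimension available for all $q$. The first row is proved in Appendix B.

| Estimators | Effective dimension | $d=100,\ t=\beta=2$ |
|---|---|---|
| Linear in the labels | $d$ | $100$ |
| Statistical queries | $t+(d-t)/\beta$ | $51$ |
| Efficient, under Condition 2 | between $d/\beta$ and $t+(d-t)/\beta$ | between $50$ and $51$ |
| Unrestricted | $t$ | $2$ |

These results do not contradict theorems about exact local minima. They show that if all exact local minima of an architecture generalize at the optimal rate, then in high dimension those minima cannot be reached efficiently.

There are three limitations. For $\beta>1$, the third row leaves a gap of $t(1-1/\beta)$. The size $q$ in Theorem 4 grows as $D$ approaches its threshold. Finally, the running time in Theorem 2 is a polynomial of large degree, which depends on $d,t,\beta,q$.

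## 4 Conclusion

Compositional structure reduces the statistical dimension of regression from $d$ to $t$. For efficient training it reduces the dimension to $d/\beta+O(t)$. The lower bound is exact and unconditional for statistical queries, and it holds for all polynomial-time methods under Goldreich's conjecture. A dimension-free theory of trained networks therefore needs assumptions on the target beyond smoothness and composition.

## A Appendix

### A.1 Proof of Theorem 1

Put $h=M^{-\beta}$ and $J=\lceil(\beta-1)\log_2M\rceil$. Then
$$Mh\,2^J\asymp1,\qquad h\,2^{-\beta J}\asymp h^\beta=M^{-\beta^2}.\tag{4}$$

**The spaces.** Let $z_v=A_v[w_1;\dots;w_{v-1}]$, and let $x_Q$ be the lower corner of $Q$. Since $\beta\ge1$, the chain rule bounds the $C^\beta$ norm of each $z_v$ by a constant. Take its Taylor polynomial of degree $b$ in $x-x_Q$, and round the coefficients to multiples of $M^{-\lceil\beta\rceil}$. This gives a polynomial map $p_v$ with
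$$|z_v-p_v|\lesssim h\quad\text{on }Q.\tag{5}$$
Its coefficients are bounded by a constant $C_0$.

Let $\mathcal P$ be the set of all tuples $p=(p_v)_v$ of polynomial maps with this degree, precision and coefficient bound. Then $|\mathcal P|=M^{O(1)}$. For each $p\in\mathcal P$, the image $p_v(Q)$ lies in a half-open cube $I_v\subset\mathbb R^t$ with center $p_v(x_Q)$ and side $C_1/M$, where $C_1$ is an integer constant.

Let $V_j(p)$ be the span of the functions
$$x^\alpha\prod_v\mathbf 1\{p_v(x)\in I_v'\},\qquad|\alpha|\le m_0,\tag{6}$$
where $I_v'$ is a dyadic subcube of $I_v$ of level $j_v$, and $\sum_vj_v\le j$. The constant $m_0$ is fixed below. There are $O((j+1)^q2^{tj})$ such functions. Our list is $\{V_J(p):p\in\mathcal P\}$.

Dyadic cubes are nested or disjoint. Hence $V_j(p)\,V_{j'}(p)\subset V_{j+j'}(p)$ after increasing the degree bound. We will take only boundedly many products, so a final value $m_0$ depending on $q$ and $\beta$ suffices.

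**Regular functions.** Fix $f$, and a tuple $p$ satisfying (5). Call a function $u$ on $Q$ *regular* if
$$u=\sum_{j=0}^Ju_j+u_\infty,\qquad u_j\in V_j(p),\quad\|u_j\|_\infty=\tilde O(2^{-\beta j}),\quad\|u_\infty\|_\infty=\tilde O(2^{-\beta J}).$$
Bounded linear combinations of regular functions are regular. So is the product of two regular functions $u,u'$. To see this, group the terms $u_ju'_{j'}$ by $j+j'$. Put those with $j+j'>J$, and those involving a remainder, into the new remainder. Also, a polynomial of bounded degree that is $\tilde O(1)$ on $Q$ is regular.

**Claim.** *Each $w_v$ is the sum of a polynomial of bounded degree and $h$ times a regular function.*

The claim is clear for $v\le d$. Assume it for all units before $v$, and put $\delta=(z_v-p_v)/h$. Each coordinate of $\delta$ is a polynomial plus a regular function, and it is bounded by (5). The polynomial is therefore $\tilde O(1)$ on $Q$. So each coordinate of $\delta$ is regular.

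Taylor's theorem gives
$$w_v=g_v(p_v+h\delta)=\sum_{|\alpha|\le b}\frac{\delta^\alpha}{\alpha!}\,h^{|\alpha|}(\partial^\alpha g_v)\circ p_v+O(h^\beta).\tag{7}$$
By (4), the last term is $h$ times an admissible remainder.

Let $T_j^\alpha$ be the piecewise Taylor polynomial of $\partial^\alpha g_v$, of degree $b-|\alpha|$, on the subcubes of $I_v$ of level $j$. Then $T_j^\alpha\circ p_v\in V_j(p)$. For $j\le J$, (4) gives, on $I_v$,
$$h^{|\alpha|}|\partial^\alpha g_v-T_j^\alpha|\lesssim h^{|\alpha|}\Big(\frac{2^{-j}}M\Big)^{\beta-|\alpha|}=h\,2^{-\beta j}(Mh2^j)^{|\alpha|}\lesssim h\,2^{-\beta j}.$$
Telescoping over $j$ shows that $h^{|\alpha|}(\partial^\alpha g_v-T_0^\alpha)\circ p_v$ is $h$ times a regular function.

It remains to treat $h^{|\alpha|}T_0^\alpha\circ p_v$. For $\alpha=0$ it is a polynomial. For $|\alpha|\ge1$ it is $h$ times a bounded polynomial, hence $h$ times a regular function. Since each $\delta^\alpha$ is regular, (7) proves the claim.

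The claim passes to the linear combination $f$. Dropping the remainder leaves an element of $V_J(p)$, with error $\tilde O(h2^{-\beta J})=\tilde O(M^{-\beta^2})$. ∎

### A.2 Proof of Theorem 2

Note that $\beta D_*=d+t(\beta-1)$. Take $M=\lceil n^{1/(2\beta^2+\beta D_*)}\rceil$, and let $m=\tilde O(M^{t(\beta-1)})$ bound the dimensions in Theorem 1. Then
$$M^{-2\beta^2}+M^dm/n=\tilde O(\phi_n(D_*)).\tag{8}$$
Clip the labels to $[-B,B]$, where $B=\lceil\log n\rceil+C$ and the integer $C$ bounds all functions in $\mathcal C_q$. This changes the regression function by $O(1/n)$.

**The efficient estimator.** Truncate inputs and labels to $\lceil\log_2n\rceil$ binary places. Since $f$ is Lipschitz, the regression function again changes by $O(1/n)$.

Let $\mathcal V$ consist of the functions whose restriction to each cube lies in some space on that cube's list. Least squares over $\mathcal V$ separates over the cubes. The functions (6) can be evaluated exactly at rational points. An exact minimizer is therefore found by solving $M^d|\mathcal P|$ rational linear least squares problems of polynomial size. We output it, clipped to $[-B,B]$ and evaluated at the truncated test point.

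We use Theorem 11.5 of Györfi et al. (2002). For labels bounded by $B\ge1$ and any input distribution, it bounds the risk of clipped least squares by twice the squared $L^2$ approximation error plus $O(B^4V\log(nB)/n)$. Here $V$ is the VC dimension of the subgraphs of the class.

The set $\mathcal V$ is a union of $|\mathcal P|^{M^d}$ linear spaces of dimension at most $M^dm$. The subgraphs of each have VC dimension at most $M^dm+1$. Sauer's lemma then gives $V\lesssim M^d(m+\log|\mathcal P|)$. Theorem 1 and (8) give the stated risk.

**The SQ estimator.** Let $\tilde y$ be the clipped label and $\tilde f$ its regression function. Note that $\mathbb E[\tilde y^2\mid x]\lesssim1$. For a bounded function $e$, the query $\tilde y\,e(x)/(B\|e\|_\infty)$ determines $\langle\tilde f,e\rangle$ with error
$$O\big(\|e\|_2/\sqrt n+B\|e\|_\infty/n\big).\tag{9}$$

Fix a cube $Q$ and a space $W$ on its list. Let $(e_i)$ be an orthonormal basis of $W$ for Lebesgue measure on $Q$. The set $Z=\{\sum_ie_i^2>n\}$ has measure at most $m/n$. By (9), we can estimate each $\langle\tilde f,e_i\mathbf 1_{Z^c}\rangle$ within $O(B/\sqrt n)$.

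Use these estimates as the coefficients of the $e_i$, and clip the resulting function to a constant interval containing the range of $\tilde f$. Call the result $g_W$, and write $E(g)=\|g-\tilde f\|_{L^2(Q)}^2$. Since $\|\tilde f\mathbf 1_Z\|_2^2\lesssim m/n$,
$$E(g_W)\lesssim\operatorname{dist}_{L^2(Q)}(\tilde f,W)^2+mB^2/n.$$

For two candidates $g,g'$, we have $E(g)-E(g')=\|g\|_2^2-\|g'\|_2^2-2\langle\tilde f,g-g'\rangle$. By (9), one query gives an estimate $\Gamma(g,g')$ of this difference with error at most $\frac13(E(g)+E(g'))+O(B/n)$. Choose $\hat g$ to minimize $\max_{g'}\Gamma(\hat g,g')$. If $g^*$ is the best candidate, then
$$\tfrac23E(\hat g)-\tfrac43E(g^*)-O(B/n)\le\Gamma(\hat g,g^*)\le\max_{g'}\Gamma(g^*,g')\le\tfrac23E(g^*)+O(B/n).$$
Thus $E(\hat g)\le3E(g^*)+O(B/n)$. Sum over the cubes and apply Theorem 1 and (8). The number of queries is polynomial. ∎

### A.3 Proof of Theorem 3

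Here and in A.4, $\rho:\mathbb R\to[0,1/(4d)]$ is a nonzero smooth $1$-periodic function supported in $\mathbb Z+(0,\eta)$, for a constant $\eta\le1/4$. We repeatedly use that $\|K^{-\beta}g(K\,\cdot)\|_{C^\beta}\le\|g\|_{C^\beta}$ for $K\ge1$. In the constructions, $x^1,\dots,x^d$ denote the coordinates of $x$.

**The targets.** Let $M$ be the least integer with $M^{2\beta^2+\beta D_*}\ge2n(\log n)^{2d+2}$. Put $K=\lceil M^\beta\rceil$ and $a=K^{-\beta}$. Partition the domain into cells of side $1/K$ in the first $t$ coordinates and $1/M$ in the others. There are at least $M^{\beta D_*}$ cells. Index them by $c=(c',c_{t+1},\dots,c_d)$ with $c'\in\{0,\dots,K-1\}^t$, and let $c(x)$ be the cell of $x$.

For independent uniform signs $U(c')$ and $u_j(c_j)$, put
$$s_c=U(c')\prod_{j>t}u_j(c_j).$$
Fix a smooth $\Phi$ supported in $(1/4,3/4)^t$, with $|\Phi|\le2^{-d}$, that equals a nonzero multiple of $z_1^{d-t}$ near the center. Define
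$$G(z)=K^{-\beta}\sum_{c'}U(c')\Phi(Kz-c'),\qquad r_j=K^{-1}u_j(\lfloor Mx^j\rfloor)\,\rho(Mx^j),$$
extending $u_j$ by zero. These functions have bounded $C^\beta$ norms. So for a constant $q_0$, the class $\mathcal C_{q_0}$ contains
$$f_s(x)=\sum_{\sigma\in\{\pm1\}^{d-t}}\Big(\prod_{j>t}\sigma_j\Big)\,G\Big(x^1+\sum_{j>t}\sigma_jr_j,\ x^2,\dots,x^t\Big).$$

The shift is at most $1/(4K)$, so only the bump indexed by the cell of $x$ contributes. The sum is also odd in each $r_j$. Hence
$$f_s(x)=a\,s_{c(x)}\,\psi(x),\tag{10}$$
where $|\psi|\le1$ and $\psi$ is, on every cell, a rescaled copy of one continuous profile independent of $s$ and $M$. Where the argument of $\Phi$ is near the center and the values $\rho(Mx^j)$ are small, $\psi$ is a nonzero multiple of $\prod_{j>t}\rho(Mx^j)$. Thus $\|\psi\|_2$ is a positive constant.

**One query.** Let $\mathbb P_0$ be the law of $(x,y)$ under which $y$ given $x$ is the equal mixture of $\mathcal N(\pm a\psi(x),1)$. The law $\mathbb P_s$ under $f_s$ has density $1+s_{c(x)}\tau$ with respect to $\mathbb P_0$, where $\tau=\tanh(a\psi(x)y)$. On the event $H=\{|y|\le\log n\}$, we have $|\tau|\le a\log n\le1/2$ for large $n$.

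Fix a query $F$. Let $\mu\in[-1,1]$ minimize $\mathbb E_0[(F-\mu)^2\mathbf 1_H]$, and call the minimum $v$. Then $\operatorname{Var}_sF\ge v/2$ for every $s$. Since $\mathbb E_0[\tau\mid x]=0$,
$$\mathbb E_sF-\mathbb E_0F=\sum_cs_cb_c+\text{rem},\qquad b_c=\mathbb E_0\big[(F-\mu)\,\tau\,\mathbf 1_H\mathbf 1_{\{c(x)=c\}}\big],$$
with $|\text{rem}|\le2\,\mathbb P_0(H^c)\le1/n$. Cauchy–Schwarz in each cell gives
$$\sum_cb_c^2\le a^2(\log n)^2M^{-\beta D_*}v\le\frac{v}{2n(\log n)^{2d}}.$$

The $s_c$ are distinct monomials of degree at most $d$ in independent signs. So $X=\sum_cs_cb_c$ has $\|X\|_2^2=\sum_cb_c^2$. Hypercontractivity gives $\|X\|_r\le r^{d/2}\|X\|_2$ for $r\ge2$ (O'Donnell, 2014, Theorem 9.21). Markov's inequality with $r=(\log n)^2/4$ yields
$$\Pr\Big(|X|>\sqrt{v/(2n)}\Big)\le2^{-dr}=n^{-\omega(1)}.$$
Outside this event, $\mathbb E_0F$ is a valid answer under (3).

**All queries.** Let the oracle answer $\mathbb E_0F$ whenever this is valid, and $\mathbb E_sF$ otherwise. Fix the estimator's coins and run it with the answers $\mathbb E_0F$. This produces polynomially many queries and an output $\hat f_0$, all independent of $s$. By a union bound, the actual run is the same with probability $1-o(1)$.

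Since $s$ and $-s$ have the same law, $\|\hat f_0-f_s\|_2\ge a\|\psi\|_2$ with probability at least $1/2$. The risk is therefore at least a constant times $a^2\asymp M^{-2\beta^2}$, which is the stated bound. ∎

### A.4 Proof of Theorem 4

Now the cells are the cubes of side $1/M$, indexed by $c\in\{0,\dots,M-1\}^d$. The *core* of $c$ is $\{x:Mx-c\in[0,\eta]^d\}$. Put $\psi(x)=\prod_i\rho(Mx^i)$, which vanishes off the cores. For signs $s$, define $f_s$ by (10).

Fix a smooth $\chi$ supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. For $K\ge1$ and a table $T:\mathbb Z\to[-1,1]$, the *lookup unit*
$$g_{K,T}(z)=K^{-\beta}\sum_{l\in\mathbb Z}T(l)\,\chi(Kz-l)$$
has bounded $C^\beta$ norm. It equals $K^{-\beta}T(l)$ when $|Kz-l|\le1/4$. Finite tables are extended by zero.

Between table entries, a lookup unit could leak information about the seed. The first lemma cancels these values exactly.

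**Lemma 5 (Read-Out).** *Let $K\ge M^\beta$. Suppose that a linear combination $z$ of units satisfies $Kz=\zeta(c)\in\mathbb Z$ on the core of each cell $c$, and that $s_c=T(\zeta(c))$ for a table $T$. Then $d+2^d$ further univariate units of bounded norm compute $f_s$ with $a=K^{-\beta}$.*

*Proof.* Use the units $r_i=K^{-1}\rho(Mx^i)$ and the function
$$G(z)=K^{-\beta}\sum_lT(l)\,\frac{(Kz-l)^d}{d!}\,\chi(Kz-l).$$
Consider
$$\sum_{S\subset\{1,\dots,d\}}(-1)^{d-|S|}\,G\Big(z+\sum_{i\in S}r_i\Big).$$
Off the cores some $r_i$ vanishes, and the terms cancel in pairs. On the core of $c$, the sum is $K^{-\beta}s_c$ times the $d$-fold difference of $u\mapsto u^d/d!$ with steps $\rho(Mx^i)$. This difference equals $\psi(x)$. ∎

**Lemma 6 (Erasure).** *Suppose that $a\asymp M^{-A}$ with $A\ge1$. Let $0<\varepsilon<1/2$ and $M=\lceil n^{1/(2A+d-2\varepsilon)}\rceil$. There is a random variable $\omega$, not depending on $s$, that determines $x_0,\dots,x_n$, numbers $y_i^\pm$, and a set $\Omega$ of cells, such that:*

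1. *for every $s$, the pairs $(x_i,y_i^{s_{c(x_i)}})$ have the law of a sample from $f_s$, independent of $x_0$;*
2. *$y_i^+=y_i^-$ unless $c(x_i)\in\Omega$;*
3. *with $c_0=c(x_0)$ and $\Omega'=\Omega\cup\{c_0\}$, we have $\Pr(c_0\in\Omega)\to0$ and*
$$\Pr(S\subset\Omega')\le(CM^{-\varepsilon})^{|S|}\quad\text{for every set $S$ of cells}.\tag{11}$$

*Proof.* Draw the inputs, and let $n_c$ be the number of training inputs in cell $c$. The label vector of that cell has law $\mathcal N(s_c\mu_c,I)$, where $\|\mu_c\|\le a\sqrt{n_c}$. The two possible laws are within total variation distance $\|\mu_c\|$. Couple them maximally, independently over the cells. Let $\Omega$ be the set of cells where the two vectors differ. This gives the first two properties.

The multinomial law satisfies $\mathbb E\prod_{c\in S}n_c\le(nM^{-d})^{|S|}$. By Jensen's inequality,
$$\Pr(S\subset\Omega)\le\mathbb E\prod_{c\in S}a\sqrt{n_c}\le\big(a\sqrt{nM^{-d}}\big)^{|S|}\le\pi^{|S|},$$
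where $\pi=C'M^{-\varepsilon}$ and $C'\ge1$. The cell $c_0$ is uniform and independent of $\Omega$. Hence $\Pr(c_0\in\Omega)\le\pi$, and
$$\Pr(S\subset\Omega')\le\pi^{|S|}+|S|M^{-d}\pi^{|S|-1}\le(2\pi)^{|S|}.\qquad∎$$

**From pseudorandomness to risk.** Include the estimator's coins in $\omega$, and draw $s$ independently of $\omega$. Call $\omega$ *good* if $c_0\notin\Omega$ and $\psi(x_0)\ge\frac12\max\psi$. This event has probability bounded below.

Fix a good $\omega$ and hardwire its digits. An efficient estimator becomes a polynomial-size circuit whose input is $s|_\Omega$. If $s|_{\Omega'}$ were uniform, the event $s_{c_0}\hat f(x_0)>0$ would have probability at most $1/2$.

Suppose that $s|_{\Omega'}$ is pseudorandom along every sequence of good values of $\omega$. Taking the worst value for each $n$ shows that this probability is at most $1/2+o(1)$, uniformly over good $\omega$. When the event fails, the squared error is at least $a^2\psi(x_0)^2$. If all the $f_s$ lie in $\mathcal C_q$, averaging over $s$ and $\omega$ gives
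$$R_n(\hat f,\mathcal C_q)\gtrsim a^2\asymp\phi_n\Big(\frac{\beta(d-2\varepsilon)}{A}\Big).\tag{12}$$
The same holds after discarding a set of $\omega$ of probability $o(1)$. Below we identify a bit $u$ with the sign $(-1)^u$.

**Proof of (a).** Composing the generator of Condition 1 with itself a bounded number of times makes the exponent $\kappa$ as large as we wish, while the locality $k$ stays constant. Take $N=\lceil M^{1/\kappa}\rceil$ and keep $M$ output bits. Output $l$ is a predicate $P_l$ of the seed bits at positions $e_1(l),\dots,e_k(l)\in\{0,\dots,N-1\}$.

Start from a uniform array $u$ of $N^d$ bits. Apply the generator to every line along the first axis, then to every line along the second axis, and so on. The result is an array $s$ of $M^d$ bits.

This array is pseudorandom. Indeed, let $X_i$ be the result of applying the last $d-i$ stages to a uniform array of shape $M^i\times N^{d-i}$. Then $X_0$ has the law of $s$, and $X_d$ is uniform. Passing from $X_{i-1}$ to $X_i$ replaces polynomially many independent outputs of the generator by uniform strings, before a polynomial-size computation. Replacing them one at a time shows that the total advantage is negligible.

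The bit $s_c$ is a fixed function of the $d\,2^k$ bits in the truth tables of $P_{c_1},\dots,P_{c_d}$, and of the $k^d$ seed bits
$$u\big(e_{j_1}(c_1),\dots,e_{j_d}(c_d)\big),\qquad j\in\{1,\dots,k\}^d.$$
We compute these bits on the cores. Put $K_1=M^\beta N^d$ and $K=K_1^\beta$.

- Apply lookup units of scale $M$ to $x^i$, with tables $l\mapsto N^{i-1-d}e_{j_i}(l)$. Their sum over $i$ is $K_1^{-1}\sum_iN^{i-1}e_{j_i}(c_i)$, which is $K_1^{-1}$ times the base-$N$ address of a seed bit.
- Apply to this sum a lookup unit of scale $K_1$ with table $u$. It returns $K^{-1}$ times that seed bit.
- Since $K\ge M^\beta$, lookup units of scale $M$ also return $K^{-1}$ times each truth-table bit.

Let $z$ be the sum of the units in the last two items, weighted by distinct powers of two. Lemma 5 gives $f_s\in\mathcal C_q$, with $q$ independent of $M$ and $a=K_1^{-\beta^2}$. Thus (12) holds with $A=\beta^3+d\beta^2/\kappa$. Finally, $\beta(d-2\varepsilon)/A\ge D$ when $\kappa$ is large and $\varepsilon$ is small. ∎

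For (b) and (c) we save one layer of lookups by making the addresses linear. Put
$$\ell_j(c)=\sum_{i=1}^dj^{i-1}c_i,\qquad j=1,\dots,k.$$
Any $d$ of these forms are linearly independent. Take as vertices the $N=k^{d+1}M$ pairs $(j,l)$ with $1\le j\le k$ and $0\le l<k^dM$. Associate with the cell $c$ the edge $\big((j,\ell_j(c))\big)_{j\le k}$. The full hypergraph expands poorly, but a sparse random part of it expands well.

**Lemma 7 (Expansion).** *Fix $\lambda<1$ and $0<\varepsilon<1/2$, and put $\gamma=\varepsilon/(4d)$. For every sufficiently large constant $k$, a random set $\Omega'$ satisfying (11) is $(N^\gamma,\lambda)$-expanding with probability $1-o(1)$.*

*Proof.* Let $S$ be an inclusion-minimal set of cells covering fewer than $\lambda k|S|$ vertices, and put $r=|S|$. We count the possible sets $S$.

By minimality, each $c\in S$ has fewer than $\lambda k$ vertices that lie in no other edge of $S$. So it shares more than $(1-\lambda)k$ vertices with the rest of $S$. Two distinct cells share at most $d-1$ vertices. We can therefore choose $k'=\lfloor(1-\lambda)k/d\rfloor$ distinct *partners* of $c$ in $S$, each agreeing with $c$ on a different form $\ell_j$.

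Mark the elements of $S$ independently with probability $\gamma$. Take $k$ so large that $\Pr(\mathrm{Bin}(k',\gamma)<d)\le\gamma$. Let $S_0$ consist of the marked elements and those with fewer than $d$ marked partners. Then $\mathbb E|S_0|\le2\gamma r$, so some marking has $|S_0|\le\varepsilon r/(2d)$.

Each element of $S\setminus S_0$ agrees with members of $S_0$ on $d$ independent forms. It is thus determined by $d$ members of $S_0$ and $d$ indices. The number of minimal sets of size $r$ is consequently at most $r\,M^{\varepsilon r/2}(kr)^{dr}$.

By (11), the probability that $\Omega'$ contains such a set with $r\le N^\gamma$ is at most
$$\sum_{r\ge1}\big(2Ck^dN^{\varepsilon/4}M^{-\varepsilon/2}\big)^r=o(1).\qquad∎$$

**Proof of (b).** Choose $\varepsilon$ with $(d-2\varepsilon)/\beta\ge D$. Apply Condition 2 with $\kappa=d$ and $\gamma=\varepsilon/(4d)$. It provides $\lambda$, an arity $k$ large enough for Lemma 7, and a predicate $P$. For a uniform seed $u\in\{0,1\}^N$, let
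$$s_c=P\big(u(1,\ell_1(c)),\dots,u(k,\ell_k(c))\big).$$

Take $\eta=1/(4k^d)$. On the core of $c$ we have $|M\ell_j(x)-\ell_j(c)|\le1/4$. Therefore
$$z=\sum_{j=1}^k2^{j-1}g_{M,u(j,\cdot)}(\ell_j(x))$$
equals $M^{-\beta}$ times the integer whose binary digits are the arguments of $P$. Lemma 5 with $K=M^\beta$ gives $f_s\in\mathcal C_q$, with $q$ independent of $M$ and $a=M^{-\beta^2}$.

By Lemma 7, we may discard the $\omega$ for which $\Omega'$ does not expand. Since $\Omega'$ has at most $N^d$ edges, Condition 2 makes $s|_{\Omega'}$ pseudorandom along every sequence of remaining values. Now (12) with $A=\beta^2$ proves (b). ∎

**Proof of (c).** Use the construction of (b), with $\lambda=3/4$ and $P$ the parity. Fix a good $\omega$ for which $\Omega'$ expands. Every nonempty $S\subset\Omega'$ with $|S|\le N^\gamma$ covers more than $k|S|/2$ vertices, so it covers some vertex exactly once. Hence $\mathbb E\prod_{c\in S}s_c=0$.

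Each label is an affine function of at most one sign in $s|_\Omega$. Choose $\gamma'>0$ so that $2n^{\gamma'}\le N^\gamma$ for large $n$. Then $(\hat f(x_0)-f_s(x_0))^2$ is a polynomial of degree at most $N^\gamma$ in $s|_{\Omega'}$. Its expectation is therefore the same as for independent uniform signs. For such signs $s_{c_0}$ is independent of $\hat f(x_0)$, and the expectation is at least $a^2\psi(x_0)^2$. Averaging over $\omega$ gives (12). ∎

### A.5 Proof of Corollaries 4.1 and 4.2

Since $D>t$, we have $\tilde O(\phi_n(t))=o(\phi_n(D))$. Corollary 4.1 follows from (1) and Theorem 4.

For Corollary 4.2, put $\epsilon=n^{-C}$ and start at $\theta=0$. Evaluate the gradient and the Hessian to accuracy much smaller than $\epsilon$. This either certifies an $\epsilon$-local minimum, or yields a unit direction with slope or curvature at most $-\epsilon/2$.

In the second case, the Lipschitz bounds show that a step of inverse polynomial length, in the appropriate orientation, lowers $L$ by an inverse polynomial amount. The decrease persists if evaluations and iterates are rounded to a sufficiently fine inverse polynomial precision. Since $L\ge0$ and $L(0)=n^{O(1)}$, the procedure stops after polynomially many steps at an $\epsilon$-local minimum $\hat\theta$. Evaluating $f_{\hat\theta}(x_0)$ within $1/n$ is an efficient estimator, and Theorem 4 applies. ∎

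## B Connection to Linear Estimators

Kernel methods have the form $\hat f=\sum_iy_iW_i$, where the functions $W_i$ depend only on the inputs. Lower bounds for such estimators on compositional classes are known (Schmidt-Hieber, 2020; Suzuki and Nitanda, 2021). For completeness we verify the first row of the table.

The $M^d$ functions $e_\nu(x)=\sqrt2\cos(2\pi\nu\cdot x)$, for $\nu\in\{1,\dots,M\}^d$, are orthonormal. With $a=M^{-\beta}$, each $ae_\nu$ is a single unit of bounded norm applied to $\nu\cdot x/M$. Suppose that the risk is at most $a^2/4$ on each of them. Then $\mathbb E\sum_ie_\nu(x_i)\langle W_i,e_\nu\rangle\ge1/2$ for every $\nu$. Summing over $\nu$ and applying Cauchy–Schwarz gives
$$\tfrac12M^d\le\Big(\mathbb E\sum_i\|W_i\|_2^2\Big)^{1/2}(nM^d)^{1/2}.$$
So the noise contributes at least $M^d/(4n)$ to the risk. Taking $M\asymp n^{1/(2\beta+d)}$ gives the lower bound $\phi_n(d)$, up to a constant. Classical linear smoothers attain this rate.

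## C Prior Arts

### C.1 Compositional Regression and Optimization

Dimension-free rates for compositions were proved by Horowitz and Mammen (2007), Bauer and Kohler (2019) and Schmidt-Hieber (2020), for near-global minimizers of nonconvex problems. Landscape results (Liang et al., 2018; Nguyen, 2019; Xie et al., 2020; Karhadkar et al., 2023) do not give efficient estimators with those rates. Analyses of gradient descent give kernel rates (Zhou et al., 2026), or dimension-free rates for interaction models (Kohler and Krzyżak, 2023).

The closest precursor of Theorem 1 is the work of Juditsky, Lepski and Tsybakov (2009). They exploit the local structure of a twofold composition whose inner function has $d$ variables, and the quantity $1+(d-1)/\beta$ appears in one zone of their minimax rates. There it is a statistical limit. Here it is a computational one, for arbitrary depth. The hyperbolic cross in (6) is the classical tool for mixed smoothness, which Xie et al. (2020) also use.

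### C.2 Hardness of Learning

Daniely and Vardi (2021) used local generators to prove hardness of learning networks in growing dimension; see also Chen et al. (2022). We borrow that starting point. The additional task here is to reach nearly the full number of cells and the largest possible bump height within one fixed smoothness class.

The use of hypercontractivity for rank-one sign tensors follows SQ bounds for tensor PCA (Dudeja and Hsu, 2021). In that problem spectral methods beat SQ algorithms, so the third row of our table may differ from the second. The axis-by-axis generator is in the spirit of the synthesizers of Naor and Reingold (1999). The forms $\ell_j$ are an integer version of the designs of Nisan and Wigderson (1994). The marking argument in Lemma 7 adapts an idea of Katz and Trevisan (2000).
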